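# A Short Proof of the Regret Bound for Linear Bandits with Stochastic Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

OTFLinUCB is an optimistic algorithm for linear bandits in which successes are reported after a random delay and failures are never reported. Vernade et al. (2020) bound its regret by separating two sources of noise and applying the self-normalized inequality for vector martingales to each. We give a short proof from first principles that needs neither the separation nor that inequality. It uses one scalar supermartingale and one sequence, the leverages of the chosen actions, which controls the estimation error, the delay and the regret. The theorem is obtained for the unmodified algorithm and every regularization parameter, with smaller constants and half the failure probability.

## 1. Introduction

A recommender system hears about a purchase some time after the recommendation that caused it, and hears nothing from a customer who does not buy. Silence can therefore mean either a failure or a success that has not arrived yet. Vernade et al. (2020) model this as a linear bandit and propose OTFLinUCB, which waits at most $m$ rounds for each conversion. Their main theorem bounds its regret over $T$ rounds in dimension $d$ by $\tilde O((d\sqrt T+md)/\tau)$, where $\tau$ is the probability that a delay is at most $m$.

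Their proof treats the randomness of rewards and of delays separately. Each part is handled by the self-normalized inequality of Abbasi-Yadkori et al. (2011), which is itself proved by integrating a $d$-parameter family of supermartingales against a Gaussian measure. A union bound joins the two parts, and the elliptical potential lemma is then used to sum the regret.

**Contributions.** We prove the theorem with less machinery, using three observations.

- A conversion that arrives within the window is a single Bernoulli reward with a linear mean, so there is only one noise sequence.
- This noise is bounded, so expanding two squares reduces the vector concentration problem to a scalar one. The regularization bias is just the initial condition (Section 3).
- Each action can be measured in the design matrix that already contains it. One sum of squares then bounds the confidence radius and both terms of the regret (Section 5).

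The only outside facts we use are basic linear algebra and the maximal inequality for nonnegative supermartingales. The individual devices have precedents, which are credited in Section 6.

## 2. Learning Setting

**Notation.** For a positive definite matrix $M$, let $\|a\|_M=\sqrt{a^\top Ma}$. Terms indexed by rounds $s\le 0$ are zero.

**Learning setting.** The model is that of Vernade et al. (2020). A parameter $\theta\in\mathbb R^d$ with $\|\theta\|_2\le1$ and a distribution $\mathcal D$ on the natural numbers are both unknown. Round $t$ proceeds as follows.

1. The learner is offered a finite set $\mathcal A_t\subset\mathbb R^d$ whose elements satisfy $\|a\|_2\le 1$ and $\langle a,\theta\rangle\in[0,1]$. It picks $A_t\in\mathcal A_t$.
2. Given everything so far, a reward $X_t\sim\mathrm{Bernoulli}(\langle A_t,\theta\rangle)$ and a delay $D_t\sim\mathcal D$ are drawn independently.
3. The learner sees $X_s\mathbf 1\{D_s\le t-s\}$ for each $s\le t$.

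Let $A_t^*$ maximize $\langle a,\theta\rangle$ over $\mathcal A_t$. The regret is
$$
R(T,\theta)=\sum_{t=1}^T r_t,\qquad r_t=\langle A_t^*-A_t,\theta\rangle\in[0,1].
$$
We write $\mathcal F_t$ for the $\sigma$-algebra of everything up to and including the choice of $A_t$. It contains $X_s$ and $D_s$ for all $s<t$, whether or not the learner has seen them.

## 3. Concentration for Windowed Least Squares

Fix an integer window $m\ge1$, a regularization parameter $\lambda>0$ and a confidence level $\delta\in(0,1)$. Assume that $\tau=\mathbb P(D_1\le m)$ is positive, since otherwise the regret bound is vacuous. The estimator is
$$
\hat\theta_t=V_t^{-1}\sum_{s<t}\tilde Y_{s,t}A_s,\qquad
V_t=\lambda I+\sum_{s<t}A_sA_s^\top,\qquad
\tilde Y_{s,t}=X_s\mathbf 1\{D_s\le\min(m,t-s)\}.
$$
We abbreviate $|a|_t=\|a\|_{V_t^{-1}}$ and set
$$
L_t=d\log\Big(1+\frac t{d\lambda}\Big),\qquad
f_t=\sqrt\lambda+\sqrt{2\log(1/\delta)+L_t},\qquad
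p_t=\sum_{s=t-m}^{t-1}|A_s|_t .
$$

**Leverages.** Let $h_t=|A_t|_{t+1}$, so that $h_t^2$ is the leverage of $A_t$ just after it enters the design. Apply the formula $\det(M\pm aa^\top)=(1\pm a^\top M^{-1}a)\det M$ once with each sign to get
$$
1-h_t^2=\frac{\det V_t}{\det V_{t+1}}=\frac1{1+|A_t|_t^2}. \tag{1}
$$
Since $h_s^2\le-\log(1-h_s^2)$, telescoping gives
$$
\sum_{s\le t}h_s^2\le\log\frac{\det V_{t+1}}{\lambda^d}\le L_t. \tag{2}
$$
The last step is the AM–GM inequality for the eigenvalues of $V_{t+1}$, whose sum is at most $d\lambda+t$.

**Theorem 1.** *With probability at least $1-\delta$, for all $t\ge1$,*
$$
\|\hat\theta_t-\tau\theta\|_{V_t}\le f_t+p_t .
$$

*Proof.* The final label of round $s$ is $Z_s=X_s\mathbf 1\{D_s\le m\}$. Its noise $\eta_s=Z_s-\tau\langle A_s,\theta\rangle$ lies in $[-1,1]$ and has mean zero given $\mathcal F_s$. Put $S_t=-\lambda\tau\theta+\sum_{s<t}\eta_sA_s$. Because $\tilde Y_{s,t}=Z_s$ for $s<t-m$,
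$$
\|\hat\theta_t-\tau\theta\|_{V_t}
=\Big|S_t+\sum_{s=t-m}^{t-1}(\tilde Y_{s,t}-Z_s)A_s\Big|_t\le|S_t|_t+p_t .
$$
It remains to show that $|S_t|_t\le f_t$.

Let $z=V_{t+1}^{-1}S_t$ and $u_t=\langle A_t,z\rangle$, both of which are $\mathcal F_t$-measurable. Then $S_{t+1}=V_{t+1}z+\eta_tA_t$ and $S_t=V_tz+u_tA_t$. Expanding the two squares,
$$
\begin{aligned}
|S_{t+1}|_{t+1}^2&=z^\top V_tz+u_t^2+2\eta_tu_t+\eta_t^2h_t^2,\\
|S_t|_t^2&=z^\top V_tz+2u_t^2+u_t^2|A_t|_t^2 .
\end{aligned}
$$
Their difference is at most $h_t^2+2\eta_tu_t-u_t^2$. Summing from $|S_1|_1^2\le\lambda$ and using (2), we obtain
$$
|S_t|_t^2\le\lambda+L_t+2\log M_t,\qquad
M_t=\exp\sum_{s<t}\big(\eta_su_s-u_s^2/2\big). \tag{3}
$$

By convexity, $e^{\eta u}\le\cosh u+\eta\sinh u$ for $\eta\in[-1,1]$. Hence $\mathbb E[e^{\eta_tu_t}\mid\mathcal F_t]\le\cosh u_t\le e^{u_t^2/2}$, and $(M_t)$ is a nonnegative supermartingale with $M_1=1$. Such a process ever reaches $1/\delta$ with probability at most $\delta$ (Ville, 1939), as one sees by stopping at the first crossing and applying Markov's inequality. Outside that event, (3) gives
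$$
|S_t|_t^2\le\lambda+L_t+2\log(1/\delta)\le f_t^2\quad\text{for all }t. \qquad\blacksquare
$$

## 4. Algorithm

We analyze OTFLinUCB with its original exploration bonus. Its inputs are $m$, $\lambda$ and $\delta$, and it does not know $\tau$. In round $t$ it plays
$$
A_t\in\operatorname*{arg\,max}_{a\in\mathcal A_t}\ \langle a,\hat\theta_t\rangle+(2f_t+p_t)\,|a|_t . \tag{4}
$$

## 5. Regret Analysis

The main theorem of Vernade et al. (2020, Theorem 2) states that, with probability at least $1-2\delta$,
$$
R(T,\theta)\le\frac{4f_T}\tau\sqrt{2TL_T}+\frac{4mL_T}\tau. \tag{5}
$$
We prove a slightly stronger statement.

**Theorem 2.** *For every $\lambda>0$, with probability at least $1-\delta$, OTFLinUCB satisfies, for all $T\ge1$,*
$$
R(T,\theta)\le\frac{4f_T}\tau\sqrt{TL_T}+\frac{2mL_T}\tau .
$$

*Proof.* Work on the event of Theorem 1 and fix $t\le T$. Write $w=|A_t|_t$, $w^*=|A_t^*|_t$ and $c=3f_t+2p_t$. By (4) and Cauchy–Schwarz,
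$$
\begin{aligned}
\tau r_t&=\langle A_t^*-A_t,\hat\theta_t\rangle+\langle A_t^*-A_t,\tau\theta-\hat\theta_t\rangle\\
&\le(2f_t+p_t)(w-w^*)+(f_t+p_t)(w+w^*)\le cw .
\end{aligned}
$$
Since also $0\le\tau r_t\le1$, we have $(1+w^2)(\tau r_t)^2\le(c^2+1)w^2$. By (1), $w^2/(1+w^2)=h_t^2$, so $\tau r_t\le(c+1)h_t$.

The inequality $\log(1+y)\ge y/(1+y)$ gives $L_T\ge1/(1+\lambda)$, whence $f_T^2\ge\lambda+L_T\ge1$. For $s<t$ we have $V_t\succeq V_{s+1}$, whence $|A_s|_t\le h_s$. Therefore
$$
\tau r_t\le(4f_T+2p_t)h_t\le4f_Th_t+2\sum_{j=1}^m h_th_{t-j}.
$$
Now sum over $t\le T$. By Cauchy–Schwarz and (2), $\sum_t h_t\le\sqrt{TL_T}$ and $\sum_t h_th_{t-j}\le L_T$ for each $j$. $\blacksquare$

**Remark 1 (small $\lambda$).** The original proof uses $\sum_{t\le T}|A_t|_t^2\le2L_T$. This holds for $\lambda\ge1$ but can fail for small $\lambda$, because the first term alone may equal $1/\lambda$. Inequality (2) has no such restriction, so Theorem 2 covers the whole range of $\lambda$ in which (5) is stated.

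**Remark 2 (conventions).** Two details of the original description admit a second reading, and neither affects (5).

- The learner might use $\tilde Y_{s,t-1}$ in round $t$, since $\tilde Y_{s,t}$ is revealed only at the end of that round. Our proof needs only that the labels lie in $[0,1]$ and equal $Z_s$ for $s<t-m$, which remains true.
- The original pseudocode starts at $t=2$. An arbitrary first action adds at most $1$ to our bound, and the gap to (5) absorbs it. Indeed, with $y=1/(1+\lambda)$ we have $f_T^2L_T\ge(\lambda+y)y=1-y+y^2\ge3/4$. The gap is thus at least $4(\sqrt2-1)\sqrt{3/4}>1$.

## 6. Related Work

Bandits with delayed conversions were introduced by Vernade et al. (2017). The linear model, the algorithm and the bound (5) are due to Vernade et al. (2020). We retain their use of optimism and their triangle inequality for the last $m$ labels. Our bound on $\sum_t h_th_{t-j}$ is a variant of their argument based on $ab\le(a^2+b^2)/2$. The telescoping in (2) is the classical computation behind the elliptical potential lemma (Lattimore and Szepesvári, 2020, Chapter 19).

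Later work has mostly changed the model. Verma et al. (2022) extend the method to kernels, with a confidence bound that assumes $\lambda>1$ and has a separate contribution for each source of noise. Wang et al. (2026) study dueling bandits with known $\tau$. They too write the windowed label as a mean plus one noise term, but their delay penalty grows with $\sqrt T$. Howson et al. (2023) and Schlisselberg et al. (2026) obtain additive delay penalties for other algorithms, in models where the learner knows which observations are outstanding. We know of no earlier simplification of the proof of (5).

The mechanism behind (3) is known in the absence of delays. One-step recursions for the least squares error go back to Lai and Wei (1982), and Dani et al. (2008) combine one with Freedman's inequality to analyze linear bandits. Evaluating the recursion with $V_{t+1}$ is the device of the Vovk–Azoury–Warmuth forecaster (Vovk, 2001; Azoury and Warmuth, 2001). Combining a deterministic prediction inequality with a scalar martingale bound is the principle of online-to-confidence-set conversions (Abbasi-Yadkori et al., 2012; Jun and Kim, 2024; Clerico et al., 2025). Rakhlin and Sridharan (2017) relate regret inequalities to martingale bounds in general, and Chen et al. (2026) describe the link between this forecaster and self-normalized bounds.

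Our contribution is the resulting proof of the delayed theorem. Once censoring is absorbed into the reward, this recursion certifies the original bonus directly. The leverages that it produces then bound the delay term and the regret as well.

## 7. Discussion

The regret bound for OTFLinUCB follows from the identity (1), two expanded squares, one scalar supermartingale and Cauchy–Schwarz. The two-noise decomposition, the Gaussian mixture, the union bound and the restriction on $\lambda$ are all unnecessary.

**Cheaper bonuses.** Vernade et al. (2020) suggest storing one scalar per recent action to avoid recomputing $p_t$. If that scalar is $h_s$, and $p_t$ is replaced by the larger quantity $\sum_{j=1}^m h_{t-j}$, both proofs apply unchanged.

**Scope.** The step $\eta_t^2h_t^2\le h_t^2$ uses the boundedness of the rewards. This is part of the model, but it means that the argument as written does not cover general subgaussian noise. We also do not address the gap between the factor $1/\tau$ in the upper bound and the factor $1/\sqrt\tau$ in the lower bound of Vernade et al. (2020).

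## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.
- Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43.
- Chen, F., Qian, J., Rakhlin, A., and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
- Clerico, E., Flynn, H., Kotłowski, W., and Neu, G. (2025). Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555.
- Dani, V., Hayes, T. P., and Kakade, S. M. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Howson, B., Pike-Burke, C., and Filippi, S. (2023). Delayed feedback in generalised linear bandits revisited. *AISTATS*.
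- Jun, K.-S. and Kim, J. (2024). Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. arXiv:2402.07341.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.
- Schlisselberg, O., Zhang, M., and Mansour, Y. (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Verma, A., Dai, Z., and Low, B. K. H. (2022). Bayesian optimization under stochastic delayed feedback. *ICML*.
- Vernade, C., Cappé, O., and Perchet, V. (2017). Stochastic bandit models for delayed conversions. *UAI*.
- Vernade, C., Carpentier, A., Lattimore, T., Zappella, G., Ermis, B., and Brueckner, M. (2020). Linear bandits with stochastic delayed feedback. *ICML*. arXiv:1807.02089.
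- Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
- Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review*, 69.
- Wang, X., Lu, P., Mao, J., Kong, M., Hong, Z., Wang, Z., and Dai, Z. (2026). Linear and neural dueling bandits with delayed feedback. arXiv:2605.26554.
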